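# Convex $L_p$ Interpolation in Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let convex Hermite data be given on an arbitrary subset of the unit ball of $R^d$, and let $1<p<\infty$. We estimate the least $L_p$ norm of the Hessian of a convex interpolant on the ball of radius 2 by an explicit maximal function of the data. The lower bound is its $L_p$ norm, and the upper bound is its $L_p(\log L)^\alpha$ norm for any $\alpha>p-1$. A logarithm is unavoidable when $d\ge2$ and $p>2$, since the upper bound then fails for $0\le\alpha<p-2$.

## 1. Introduction

Let $E$ be a nonempty subset of the closed unit ball of $R^d$, and let $\Omega$ be the concentric open ball of radius 2. Suppose we are given values $f:E\to R$ and bounded slopes $G:E\to R^d$, and set

$$\ell_a(x)=f(a)+G(a)\cdot(x-a),\qquad L=\operatorname{diam}G(E).$$

The data are *convex* if $\ell_a(b)\le f(b)$ for all $a,b\in E$. An *interpolant* is a convex function $F$ on $\Omega$ with $F(a)=f(a)$ and $G(a)\in\partial F(a)$ for all $a\in E$. Write $L_p^2$ for the Sobolev space of functions with second derivatives in $L_p(\Omega)$. We are interested in

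$$N_p(f,G)=\inf\{\|D^2F\|_p: F\in L_p^2\text{ is an interpolant}\},\qquad 1<p<\infty, \tag{1.1}$$

where $\inf\emptyset=\infty$. If $L=0$ there is an affine interpolant, so we assume $L>0$.

For $d=1$ and finitely many prescribed values, the smoothest convex interpolant was characterized by Micchelli, Smith, Swetits, and Ward [11]. Its second derivative is a power of the positive part of a linear spline. Their argument rests on the fact that every nonnegative function is a second derivative, and this has no counterpart for Hessians. Thus for $d\ge2$ one must first ask when (1.1) is finite, how large it is, and how to construct an interpolant that comes close to it.

We answer these questions up to a logarithm. Define

$$\kappa(x)=\frac14\sup\frac{|G(a)-G(b)|^2}{2\sum_{i=0}^d\lambda_if(a_i)-\ell_a(y)-\ell_b(y)+|G(a)-G(b)|\,|x-y|}. \tag{1.2}$$

The supremum is over $a,b,a_0,\dots,a_d\in E$ with $G(a)\ne G(b)$, and over convex combinations $y=\sum\lambda_ia_i$. Each term involves at most $d+3$ data points. For $\alpha\ge0$ let

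$$\|\kappa\|_{p,\alpha}=\inf\Big\{\Lambda>0:\int_\Omega(\kappa/\Lambda)^p\log^\alpha(e+\kappa/\Lambda)\le1\Big\}.$$

Our main result is that, for all convex data,

$$c\,\|\kappa\|_p\le N_p(f,G)\le C\,\|\kappa\|_{p,\alpha},\qquad 1<p<\infty,\quad\alpha>p-1. \tag{1.3}$$

Here and below, positive constants $c$ and $C$ depend only on the dimension and on the exponents involved. In particular they do not depend on $E$, and no strict convexity is assumed. It follows that the supremum of the exponents $p$ for which the data have an interpolant in $L_p^2$ is exactly the supremum of those for which $\kappa\in L_p$. Moreover, a single interpolant, given by explicit formulas, serves for all smaller exponents.

Section 2 contains the lower bound in (1.3), and Section 3 contains the construction and the upper bound. In Section 4 we show that the upper bound is false for $d\ge2$, $p>2$, and $0\le\alpha<p-2$, even for finite sets. In Section 5 we treat data without prescribed slopes, which leads to a finite dimensional convex program. We do not determine the best power of the logarithm, and for $p\le2$ we do not know whether any logarithm is needed.

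Some remarks on earlier work are in order. Algorithms based on [11] were developed by Irvine, Marin, and Smith [8]. In the plane, Andersson, Elfving, Iliev, and Vlachkova [1] minimized a norm along the edges of a network. Carnicer [4] proved that strictly convex multivariate data have smooth convex interpolants, and Carnicer and Floater [5] studied the extreme interpolants that we call $m$ and $M$ below.

The case $p=\infty$ of the Hermite problem is solved. Put

$$\Gamma=\sup\Big\{\frac{|G(a)-G(b)|^2}{f(a)-\ell_b(a)}: a,b\in E,\ G(a)\neq G(b)\Big\}. \tag{1.4}$$

Then $\Gamma/2$ is the least Lipschitz constant of the gradient of a convex extension to $R^d$. See Azagra and Mudarra [3], Azagra, Le Gruyer, and Mudarra [2], and, for finite sets, Taylor, Hendrickx, and Glineur [15]. The classes $C^1$ and $C^{1,\omega}$ are treated in [2], [3], [12], and Drake [6] studied $p=\infty$ without prescribed slopes. When convexity is dropped and $p>d$, Shvartsman [14] characterized Sobolev Hermite data by the $L_p$ norm of a maximal function built from pairs of points, and Fefferman, Israel, and Luli [7] treated prescribed values. We know of no earlier trace criterion for convex functions with $d\ge2$ and $p<\infty$.

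Our interpolant is an envelope of paraboloids, as in [2] and in the regularization of Lasry and Lions [9]. In those papers the curvature of the paraboloids is fixed. The main difficulty here is to let it vary from point to point without losing convexity. The change of variables in Proposition 3.2 is in the spirit of McCann's displacement interpolation [10].

A small example shows why simplices occur in (1.2). In the plane prescribe $\ell_a=0$ at $a=(\pm1,0)$ and $\ell_b(x)=x_2-\eta$ at $b=(0,1)$, where $0<\eta<1/2$. Without convexity, these data have interpolants whose Hessians are bounded uniformly in $\eta$. A convex interpolant is nonnegative, vanishes on the segment joining the first two points, and is at least $\eta$ where $x_2=2\eta$. On each vertical line through the segment, its slope must therefore rise by $1/2$ within a distance $2\eta$. Hence $N_p^p\ge c\eta^{1-p}$. On the other hand, for the data at $a$ and $b$ alone we have $\kappa(x)\le C/(\eta+|x-a|)$, and (1.3) gives $N_p^p=o(\eta^{1-p})$ as $\eta\to0$. So for $p<\infty$ the size of the best convex interpolant cannot be found by testing pairs of points.

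## 2. The Maximal Function

We write $\delta_h^2F(x)=F(x+h)+F(x-h)-2F(x)$, and $B(x,r)$ for an open ball. The Laplacian $\Delta F$ of a convex function is a nonnegative measure. When it is a function, it is comparable to $|D^2F|$. Set

$$m(x)=\sup_{a\in E}\ell_a(x),\qquad M(y)=\inf\Big\{\sum\lambda_if(a_i): y=\sum\lambda_ia_i\Big\},$$

where $x\in R^d$, $y\in\operatorname{conv}E$, and the infimum is over convex combinations of points of $E$. Combinations of $d+1$ points suffice [13, Corollary 17.1.5]. Both functions are convex, $m\le M$ on $\operatorname{conv}E$, and $m=M=f$ on $E$. A convex function $F$ on $\Omega$ is an interpolant if and only if $F\ge m$ on $\Omega$ and $F\le M$ on $\operatorname{conv}E$.

For $\gamma>0$ and $r,\beta\ge0$, the supremum of $(\gamma t-\beta)/(r+t)^2$ over $t>0$ is $\gamma^2/(4(\beta+\gamma r))$. Therefore

$$\kappa(x)=\sup_{y\in\operatorname{conv}E,\ h\ne0}\frac{m(y+h)+m(y-h)-2M(y)}{(|x-y|+|h|)^2}. \tag{2.1}$$

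The numerator in (2.1) is at most $L|h|$, and $\kappa$ is lower semicontinuous. We also have

$$L/20\le\kappa(x)\le\Gamma/2,\qquad x\in\Omega. \tag{2.2}$$

For the first inequality, take all $a_i=a$ in (1.2) and use $f(a)-\ell_b(a)\le(G(a)-G(b))\cdot(a-b)$. For the second, note that

$$2f(a_i)-\ell_a(a_i)-\ell_b(a_i)\ge\frac{|G(a_i)-G(a)|^2+|G(a_i)-G(b)|^2}{\Gamma}\ge\frac{|G(a)-G(b)|^2}{2\Gamma}.$$

The following estimates are standard.

**Proposition 2.1.** *Let $F$ be convex and put $\omega(z,r)=\sup_{|h|\le r}\delta_h^2F(z)$. Whenever the closed balls involved lie in the interior of the domain of $F$,*

$$\omega(z,r)\le Cr^{2-d}\Delta F(B(z,3r/2)),\qquad \Delta F(B(z,r))\le Cr^{d-2}\omega(z,2r). \tag{2.3}$$

**Proof.** After subtracting a supporting affine function, we may assume $F\ge0=F(z)$. The mean $A(\rho)$ of $F$ on the sphere of radius $\rho$ about $z$ is convex and nondecreasing, with $A(0)=0$. Its left derivative is a constant multiple of $\rho^{1-d}\Delta F(B(z,\rho))$. Since $F$ is nonnegative and subharmonic, $\omega(z,r)\le CA(3r/2)\le CrA'(3r/2)$. Also $rA'(r)\le A(2r)\le\omega(z,2r)$. ■

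**Proposition 2.2.** *Every interpolant $F$ satisfies*

$$\kappa(x)\le C\sup_{\rho>0}\rho^{-d}\,\Delta F(\Omega\cap B(x,\rho)),\qquad x\in\Omega. \tag{2.4}$$

*Consequently $\|\kappa\|_p\le CN_p(f,G)$ for $1<p<\infty$.*

**Proof.** Consider a quotient in (2.1), and put $\rho=|x-y|+|h|$. Suppose first that $|h|\le1/4$. Then the numerator is at most $\delta_h^2F(y)\le\omega(y,r)$, where $r=\min(\rho,1/4)\ge\rho/13$. Since $B(y,3r/2)\subset\Omega\cap B(x,3\rho)$, the desired bound follows from (2.3).

If $|h|>1/4$, the quotient is at most $4L$. Subtract from $F$ a supporting affine function at $0$. Then $0\le F\le\omega(0,5/4)$ on $B(0,5/4)$, which bounds the subgradients on the unit ball. Hence $L\le C\omega(0,5/4)\le C\Delta F(\Omega)$, and (2.4) is proved. The last assertion follows from the Hardy–Littlewood maximal theorem. ■

## 3. Construction of the Interpolant

Fix a number $\Lambda\ge L$. Dividing the data by $\Lambda$ and subtracting one of the $\ell_a$, we assume until further notice that $\Lambda=1$ and that $\ell_a=0$ for some $a\in E$. Then $0\le m(x)\le1+|x|$. We put

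$$K=\max(\kappa,1),\qquad g=M-m.$$

Let $\varphi$ be a smooth, even probability density supported in the unit ball.

The construction has three steps. We first replace $M$ by a finite function $U$ that is smooth up to an error of the size of $U-m$. Next we join $U$ to $(m+U)/2$ by a convex family that, at most points, does not leave $U$ too quickly. Finally we use this family to require that more strongly curved paraboloids be placed higher.

**Proposition 3.1.** *There is a convex function $U$ on $R^d$ such that $m(x)\le U(x)\le C(1+|x|)$, and $U\le M$ on $\operatorname{conv}E$. Moreover, with $\theta=U-m$,*

$$\delta_h^2U(x)\le C\big(\theta(x)+\kappa(x)|h|^2\big),\qquad x,h\in R^d, \tag{3.1}$$

$$\theta(x)\le C\big(g(y)+\kappa(x)|x-y|^2\big),\qquad x\in R^d,\ y\in\operatorname{conv}E. \tag{3.2}$$

(These inequalities assert nothing where $\kappa(x)=\infty$.)

**Proof.** Define

$$\Psi(x,y)=\frac12M(y)+\frac12\int m(2x-y+|x-y|\xi)\,\varphi(\xi)\,d\xi,\qquad U(x)=\inf_{y\in\operatorname{conv}E}\Psi(x,y).$$

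The function $(z,r)\mapsto\int m(z+r\xi)\varphi(\xi)\,d\xi$ is convex on $R^{d+1}$ and even in $r$, so it is nondecreasing for $r\ge0$. It follows that $\Psi$ is jointly convex and that

$$\Psi(x,y)\ge\tfrac12M(y)+\tfrac12m(2x-y)\ge m(x)+\tfrac12g(y). \tag{3.3}$$

Thus $U$ is convex and $U\ge m$. The choices $y=a$ and $y=x$ give the two upper bounds for $U$.

Fix $x$ with $\kappa(x)<\infty$, fix $y$, and put $r=|x-y|$. Subtracting an affine function from $m$ and $M$ subtracts the same function of $x$ from $\Psi$. For the rest of this proof we may therefore assume $m\ge0=m(y)$. Then (2.1) gives

$$0\le m(y+z)\le2g(y)+\kappa(x)(r+|z|)^2,\qquad z\in R^d. \tag{3.4}$$

This proves (3.2). We claim that it also gives

$$\Psi(x+h,y)+\Psi(x-h,y)-2\Psi(x,y)\le C\big(g(y)+\kappa(x)|h|^2\big). \tag{3.5}$$

If $|h|\ge r/2$, then $\Psi(x\pm h,y)$ involves only values $m(y+z)$ with $|z|\le9|h|$. Since $\Psi\ge0$, (3.5) follows from (3.4).

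If $|h|<r/2$, write the integral in $\Psi(x',y)$ as

$$\int m(y+z)\,|\zeta|^{-d}\varphi\Big(\frac{z-2\zeta}{|\zeta|}\Big)\,dz,\qquad\zeta=x'-y.$$

For $|x'-x|\le r/2$ the kernel is supported in $|z|\le5r$, and its second derivatives in $\zeta$ are bounded by $Cr^{-d-2}$. By (3.4), the left side of (3.5) is at most $C(g(y)+\kappa(x)r^2)|h|^2/r^2$, which proves the claim.

Now use $U(x\pm h)\le\Psi(x\pm h,y)$ and $g(y)\le2(\Psi(x,y)-m(x))$ in (3.5). Letting $\Psi(x,y)$ tend to $U(x)$, we obtain (3.1). ■

The next proposition concerns an arbitrary pair of convex functions. Its point is that the estimate (3.7) does not depend on how small or irregular the gap between them is.

**Proposition 3.2.** *Let $m$ and $U$ be convex functions on $R^d$ with*

$$c_0|x|^2-C_0\le m(x)\le U(x)\le C_0(1+|x|^2),\qquad c_0>0, \tag{3.6}$$

*and put $V=(m+U)/2$ and $\theta=U-m$. There is a convex function $u(x,t)$ on $R^d\times[0,\infty)$, nonincreasing in $t$, with $u(\cdot,0)=U$ and $u(\cdot,t)=V$ for $t\ge1$, such that*

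$$\int_{\Omega\cap\{\theta>0\}}\frac{U(x)-u(x,\tau)}{\theta(x)}\,dx\le C\sqrt\tau,\qquad\tau>0. \tag{3.7}$$

*The constant depends only on $d$, $c_0$, and $C_0$.*

**Proof.** A star denotes the convex conjugate. Put

$$u(x,t)=\max\Big\{V(x),\ \sup_{v\in R^d}\big[v\cdot x-(1-t)U^*(v)-tV^*(v)\big]\Big\}.$$

Since $U^*\le V^*$, all the assertions except (3.7) are immediate. For $t\le1$, the function $u(\cdot,t)$ is the conjugate of $(1-t)U^*+tV^*$. The integrand in (3.7) is at most $1/2$, so we may suppose $\tau\le1/16$.

It is enough to treat the case in which $m$ and $U$ are smooth, have positive definite Hessians, and satisfy $\theta>0$. Indeed, mollify both functions at scale $\varepsilon$, add $\varepsilon|x|^2$ to both, and add $\varepsilon$ to $U$. The bounds (3.6) persist with a larger $C_0$. They imply that the conjugates converge locally uniformly as $\varepsilon\to0$ and that, for fixed $x$ and $t\le1$, the suprema are attained in a bounded set. Hence the corresponding functions $u$ converge pointwise, and Fatou's lemma applies.

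In the smooth case define, for $0\le t\le1$,

$$z_t(v)=(1-t)\nabla U^*(v)+t\nabla V^*(v),\qquad Q_t(v)=Dz_t(v),\qquad\zeta=z_1-z_0.$$

The matrix $Q_t$ is positive definite, and $z_t$ is a diffeomorphism of $R^d$ with inverse $\nabla_xu(\cdot,t)$. At $x=z_t(v)$ we have

$$u_t=U^*(v)-V^*(v)\le0,\qquad u_{tt}=\zeta\cdot Q_t^{-1}\zeta.$$

Thus

$$u_{tt}\,dx=J(v,t)\,dv,\qquad J(v,t)=\zeta\cdot(\operatorname{adj}Q_t)\zeta.$$

Here $J$ is $|\zeta|^2$ times the determinant of the compression of $Q_t$ to $\zeta^\perp$. If $0<t\le s\le1/2$, then $Q_t\le2Q_s$, and so

$$J(v,t)\le2^{d-1}J(v,s). \tag{3.8}$$

Next we compare the gaps along the segment $[z_0,z_1]$. The affine function $\ell(x)=v\cdot x-U^*(v)$ supports $U$ at $z_0$. The convex function $V-\ell$ is nonpositive at $z_0$ and has its minimum at $z_1$. Hence $V\le\ell\le U$ on the segment, that is,

$$\theta/2\le\ell-m\le\theta\qquad\text{on }[z_0,z_1].$$

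Since $\ell-m$ is concave and nonnegative there, $(\ell-m)(z_t)/t$ is nonincreasing in $t$. Therefore

$$\frac{t}{\theta(z_t)}\le\frac{2s}{\theta(z_s)},\qquad0<t\le s\le1. \tag{3.9}$$

Each $u(\cdot,t)$ is convex and obeys the bounds (3.6). So there are constants $C_1$ and $C_2$ such that $x\in\Omega$ implies $|\nabla_xu(x,t)|\le C_1$, and the latter implies $|x|<C_2$. Put

$$I(t)=\int_{|v|\le C_1}\frac{tJ(v,t)}{\theta(z_t(v))}\,dv.$$

Then

$$\int_\Omega\frac{tu_{tt}}{\theta}\,dx\le I(t)\le\int_{B(0,C_2)}\frac{tu_{tt}}{\theta}\,dx.$$

Integration by parts gives

$$\int_0^1tu_{tt}(x,t)\,dt-u_t(x,1)=\frac{\theta(x)}2, \tag{3.10}$$

in which both contributions on the left are nonnegative. It follows that $\int_0^1I(s)\,ds\le C$. By (3.8) and (3.9), $I(t)\le2^dI(s)$ for $t\le s\le1/2$. Averaging over $1/4\le s\le1/2$ shows that $I(t)\le C$ for $t\le1/4$.

Finally, by (3.10),

$$U(x)-u(x,\tau)=\int_0^1\min(t,\tau)u_{tt}\,dt-\tau u_t(x,1)\le\int_0^{\sqrt\tau}tu_{tt}\,dt+\frac{\sqrt\tau}2\,\theta(x).$$

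Divide by $\theta$ and integrate over $\Omega$ to get (3.7). ■

We return to the functions $m$ and $U$ of Proposition 3.1. Add $\operatorname{dist}(x,\Omega)^2$ to both, and call the results $\bar m$ and $\bar U$. This changes nothing on $\Omega$, leaves $\theta$ unchanged, and increases second differences by at most $2|h|^2$. The pair $\bar m,\bar U$ satisfies (3.6) with constants depending only on $d$. Let $V$ and $u$ be the corresponding functions from Proposition 3.2.

For $x\in\Omega$, let $n(x)$ be the least integer $n\ge0$ such that

$$u(x,2^{-n})\ge\bar U(x)-\theta(x)/4,$$

and put $n(x)=\infty$ if there is none. By (3.7),

$$|\{x\in\Omega:n(x)>j\}|\le C2^{-j/2},\qquad j=0,1,\dots. \tag{3.11}$$

If $S$ is convex and $\bar m\le S\le\bar U$, then $\delta_h^2S(x)\le\delta_h^2\bar U(x)+2\theta(x)$. Convexity also gives $\delta_h^2S\le\varepsilon\,\delta_{h/\varepsilon}^2S$ for $0<\varepsilon\le1$. Hence (3.1) yields a constant $A=A(d)\ge1$ such that

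$$\delta_h^2S(x)\le A\big(\varepsilon\theta(x)+\varepsilon^{-1}K(x)|h|^2\big),\qquad0<\varepsilon\le1. \tag{3.12}$$

In what follows, $W(s)=(s+2)\log^2(s+2)$.

**Proposition 3.3.** *There is a convex function $F$ on $R^d$ with $\bar m\le F\le\bar U$ such that, for all $x\in\Omega$ and $h\ne0$,*

$$\delta_h^2F(x)\le H(x)|h|^2,\qquad H=CK\,W(\log_2K+n). \tag{3.13}$$

*In particular, the restriction of $F$ to $\Omega$ is an interpolant.*

**Proof.** Let $w_j$, for integers $j$, be proportional to $1/W(|j|)$ and have sum 1. Put

$$Z(x,\rho)=\sum_{j=-\infty}^\infty w_j\,u(x,2^j\rho),\qquad\rho>0.$$

This function is jointly convex and nonincreasing in $\rho$, and $V\le Z\le\bar U$.

Call a paraboloid $P(x)=b+|x-z|^2/\rho$ *admissible* if $P\ge Z(\cdot,\rho)$ on $R^d$. Define

$$F(x)=\inf\{P(x):P\text{ admissible}\}. \tag{3.14}$$

Clearly $F\ge\bar m$. For fixed $x$ and $\eta>0$, the paraboloid $\bar U(x)+\eta+|\cdot-x|^2/\rho$ lies above $\bar U$ when $\rho$ is small. Hence $F\le\bar U$.

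The admissible triples $(b,z,\rho)$ form a convex set. To see this, let $(b,z,\rho)=\sum\lambda_i(b_i,z_i,\rho_i)$ be a convex combination of admissible triples. Given $x$, set $x_i=z_i+\rho_i(x-z)/\rho$. Then $x=\sum\lambda_ix_i$ and

$$P(x)=\sum\lambda_iP_i(x_i)\ge\sum\lambda_iZ(x_i,\rho_i)\ge Z(x,\rho).$$

Since $P(x)$ is jointly convex in $(x,b,z,\rho)$, the function $F$ is convex.

Fix $x\in\Omega$ with $K=K(x)$ and $n=n(x)$ finite. If $\theta(x)=0$, then (3.13) follows from (3.12) with $S=F$ and $\varepsilon=1$. Suppose that $\theta(x)>0$. For every integer $k\ge0$,

$$\begin{aligned}Z(x,2^{-k-1})-Z(x,2^{-k})&\ge\sum_{j=k-n+1}^kw_j\big[u(x,2^{j-k-1})-u(x,2^{j-k})\big]\\&\ge w_{k+n}\big[u(x,2^{-n})-V(x)\big]\ge\tfrac14w_{k+n}\theta(x).\end{aligned} \tag{3.15}$$

Let $s=\log_2K+n$, and let $k$ be the least integer with $2^k\ge C'KW(s)$, where $C'$ is a large constant. Then $k+n\le C(\log C')(s+2)$, so $W(k+n)\le C(\log C')^2W(s)$. We may therefore fix $C'=C'(d)$ so large that $k\ge0$ and $2^kw_{k+n}\ge8A^2K$.

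Apply (3.12) to $S=Z(\cdot,2^{-k})$ with $\varepsilon=w_{k+n}/(8A)$. If $\ell$ supports $S$ at $x$, then

$$S(x+h)-\ell(x+h)\le\delta_h^2S(x)\le\tfrac18w_{k+n}\theta(x)+2^k|h|^2.$$

Thus $\ell+\frac18w_{k+n}\theta(x)+2^k|\cdot-x|^2$ is admissible. By (3.15),

$$F(x)\le Z(x,2^{-k})+\tfrac18w_{k+n}\theta(x)<Z(x,2^{-k-1}).$$

Since $Z$ is nonincreasing in $\rho$, every admissible $P$ with $P(x)$ sufficiently close to $F(x)$ has $\rho>2^{-k-1}$. For such a $P$,

$$\delta_h^2F(x)\le2\big(P(x)-F(x)\big)+2^{k+2}|h|^2.$$

Letting $P(x)$ tend to $F(x)$ proves (3.13). ■

We can now state the main theorem, in which the normalization of the data is dropped.

**Theorem 3.4.** *Let $(f,G)$ be convex data and let $\Lambda\ge L$. There is an interpolant $F_\Lambda$, depending only on the data and on $\Lambda$, with the following property. If $1<p<\infty$, $\alpha>p-1$, and the right side of (3.16) is finite, then $F_\Lambda\in L_p^2$ and*

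$$\int_\Omega|D^2F_\Lambda|^p\le C\int_\Omega(\Lambda+\kappa)^p\log^\alpha(e+\kappa/\Lambda). \tag{3.16}$$

*Consequently (1.3) holds.*

**Proof.** Normalize as before, and let $F$ be given by (3.14). Since $K\in L_p$, Hölder's inequality and (3.11) show that $H$ is integrable on $\Omega$. By (3.13), the distributional Hessian of $F$ is then a function on $\Omega$, and $\Delta F\le dH$.

Put $A_i=\{x\in\Omega:2^i\le K(x)<2^{i+1}\}$ for $i\ge0$. We claim that

$$\int_{A_i}\Delta F\le C2^i\,|\{x\in\Omega:K(x)\ge2^{i-3}\}|. \tag{3.17}$$

For $i=0$ this follows from (2.3), since $0\le F\le C$ on $B(0,4)$.

Let $i\ge1$ and $x\in A_i$. By (2.1) there are $y$ and $h\neq0$ such that

$$\delta_h^2m(y)-2g(y)\ge\tfrac12\kappa(x)r^2,\qquad r=|x-y|+|h|.$$

The left side is at most $|h|$, so $r\le1$. Using the same $y$ and $h$ at nearby points, we see that $\kappa\ge\kappa(x)/8\ge2^{i-3}$ on $B(x,r)$.

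Furthermore, $\delta_{2h}^2m(y)\ge2\delta_h^2m(y)\ge4g(y)$. Hence, again by (2.1),

$$2g(y)\le\delta_{2h}^2m(y)-2g(y)\le4\kappa(x)r^2.$$

Now (3.2) gives $\theta(x)\le C2^ir^2$. By (3.12) with $\varepsilon=1$, and by (2.3),

$$\Delta F(B(x,5r))\le C2^ir^d\le C2^i\,|B(x,r)\cap\Omega|.$$

By Vitali's covering lemma, there is a disjoint subfamily of the balls $B(x,r)$ whose fivefold enlargements cover $A_i$. Summing over this subfamily proves (3.17).

On the part of $A_i$ where $n\le4p(i+1)$ we have $\Delta F\le C2^iW(i)$. By (3.17), these parts contribute to $\int_\Omega(\Delta F)^p$ at most

$$C\sum_{i\ge0}2^{ip}W(i)^{p-1}|\{K\ge2^{i-3}\}\cap\Omega|\le C\int_\Omega K^pW(\log_2K)^{p-1}\le C\int_\Omega K^p\log^\alpha(e+K).$$

On the remaining parts $K<2^{n/(4p)}$, so $H^p\le C2^{n/4}W(2n)^p$. By (3.11), their contribution is at most a constant, which is at most $C\int_\Omega K^p$. This proves (3.16).

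For the upper bound in (1.3), take $\Lambda=\max(L,\|\kappa\|_{p,\alpha})$. The right side of (3.16) is then at most $C\Lambda^p$, and $\Lambda\le C\|\kappa\|_{p,\alpha}$ by (2.2). The lower bound is Proposition 2.2. ■

Taking $\Lambda=L$, and using (2.2) and Proposition 2.2, we obtain an interpolant that is good for all exponents at once.

**Corollary 3.5.** *Let $(f,G)$ be convex data and let $F=F_L$.*

(i) *If $\kappa\in L_s(\Omega)$ with $s>1$, then $F\in L_p^2$ for every $1<p<s$. This holds, in particular, if the data have any interpolant in $L_s^2$. Hence*

$$\sup\{p>1:N_p(f,G)<\infty\}=\sup\{p>1:\kappa\in L_p(\Omega)\}.$$

(ii) *If the number $\Gamma$ in (1.4) is finite, then for every $1<p<\infty$ and $\alpha>p-1$,*

$$\|D^2F\|_p\le C\log^{\alpha/p}(e+\Gamma/L)\,N_p(f,G).$$

## 4. The Logarithm Cannot Be Removed

In this section we show that the upper bound in (1.3) cannot in general be replaced by $C\|\kappa\|_p$. The example has creases of many sizes along rays from a common vertex. Rounding off the creases of one size uses up part of the gap between $m$ and $M$. Convexity along the rays forces all sizes to share that gap.

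**Theorem 4.1.** *Let $d\ge2$, $p>2$, and $0\le\alpha<p-2$. There is no constant $C$ such that $N_p(f,G)\le C\|\kappa\|_{p,\alpha}$ for all convex data, even if $E$ is required to be finite.*

**Proof.** We begin with $d=2$ and write points as $(x,y)$. Our set $E$ will lie in a ball whose radius is fixed in terms of $p$ and $d$, and $\Omega$ will be the concentric ball of twice that radius. A fixed dilation returns us to the earlier setting and affects only constants.

*The data.* For a large integer $n$, put

$$q=4^{2-p},\qquad\varepsilon=4^{-n(p-1)},\qquad x_j=\varepsilon4^{j(p-1)},\quad0\le j\le n.$$

Then $x_n=1$ and $x_jq^j=\varepsilon4^j$. Let $\mu$ be the measure on $(0,1)$ consisting of $q^n$ times Lebesgue measure together with, for each $1\le j\le n$, a mass $(q/2)^j$ at every multiple of $2^{-j}$. Its total mass is at most $Y-1$, where $Y=1+1/(1-q)$. For $0\le\sigma<\sigma'\le1$ and $0\le j\le n$,

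$$\mu((\sigma,\sigma'))\ge\max\{q^j(\sigma'-\sigma-2^{-j}),\ q^n(\sigma'-\sigma)\}, \tag{4.1}$$

$$\mu((0,1)\setminus2^{-j}\mathbb Z)\le Cq^j. \tag{4.2}$$

Define

$$\psi(\sigma)=\int_0^\sigma\mu((0,s))\,ds,\qquad m_0(x,y)=\max_{0\le\sigma\le1}\big(\sigma y-x\psi(\sigma)\big).$$

The function $m_0$ is nonnegative, convex, and positively homogeneous. For $x>0$ the maximizing $\sigma$ is unique, and $\nabla m_0=(-\psi(\sigma),\sigma)$. It equals $0$ for $y\le0$ and $1$ for $y\ge(Y-1)x$. If $\sigma<\sigma'$ are the maximizers at $(x,y)$ and $(x',y')$, then

$$\mu((\sigma,\sigma'))\le|y/x-y'/x'|. \tag{4.3}$$

Let $E$ consist of the origin and the segment $\{1\}\times[-Y,Y]$. On the segment, take the values and gradients of $m_0$. At the origin, take $\ell_0=\varepsilon-x$. These data are convex, $L\le C$, and

$$m=\max(m_0,\varepsilon-x),\qquad M=m_0+\varepsilon(1-x)\quad\text{on }T=\operatorname{conv}E=\{|y|\le Yx,\ x\le1\}.$$

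*The size of $\kappa$.* By (4.1) and (4.3), the derivative of $m_0(1,\cdot)$ has Lipschitz constant at most $q^{-n}\le1/\varepsilon$. So the quotients in (1.4) for two points of the segment are at most $C/\varepsilon$. For a pair containing the origin, the denominator is at least $\varepsilon$. By (2.2), $\kappa\le C/\varepsilon$.

We claim that, more precisely,

$$\kappa(z)\le\frac{C}{R(|z|)}\quad\text{for }z\in\Omega,\ |z|\ge\varepsilon,\qquad\text{where }R(\rho)=\varepsilon(\rho/\varepsilon)^{1/(p-1)}. \tag{4.4}$$

Note that $R(x_j)=\varepsilon4^j$ and that $R(\rho)\le\rho$ for $\rho\ge\varepsilon$. We may assume $|z|\ge5Y\varepsilon$. Consider the quotient in (2.1) at $z$ formed with $w=(x,y)\in T$ and $h$. If $|z-w|+|h|\ge|z|/(8Y)$, it is at most $C/|z|$, as required.

Otherwise $x$ is comparable to $|z|$, $x\ge2\varepsilon$, and $|h|\le x/2$. On the segment $[w-h,w+h]$ we then have $m=m_0$, and the ratio of the second coordinate to the first varies by at most $C|h|/x$. By (4.1) and (4.3),

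$$\delta_h^2m(w)\le C\min\Big\{2^{-j}|h|+\frac{|h|^2}{xq^j},\ \frac{|h|^2}{xq^n}\Big\},\qquad0\le j\le n.$$

If $x>1/2$, the second bound suffices, because $R(1)=q^n$. If $x\le1/2$, choose $j$ with $x_j\le x<x_{j+1}$. The first bound gives

$$\delta_h^2m(w)\le\varepsilon+\frac{C|h|^2}{\varepsilon4^j}\le2\big(M(w)-m(w)\big)+\frac{C|h|^2}{R(|z|)}.$$

This proves (4.4).

The function $m$ is itself an interpolant, and it is Lipschitz. Hence $\Delta m(B(z,r))\le Cr$ by (2.3). Apply (2.4) to $m$ at points with $|z|\le\rho$. Radii larger than $\rho$ contribute at most $C/\rho$, and smaller radii involve only the restriction of $\Delta m$ to $B(0,2\rho)$. The weak type maximal inequality therefore gives

$$|\{z\in\Omega:|z|\le\rho,\ \kappa(z)>t\}|\le C\rho/t,\qquad t>0.$$

Together with (4.4), this shows that for $\rho\ge2\varepsilon$ the integral of $\kappa^p$ over $\Omega\cap\{\rho/2\le|z|\le\rho\}$ is at most $C\rho R(\rho)^{1-p}=C\varepsilon^{2-p}$. The disc $|z|\le2\varepsilon$ contributes no more than this, and $O(n)$ annuli cover the rest of $\Omega$. Since $\log(e+\kappa)\le Cn$, we conclude that

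$$\|\kappa\|_{p,\alpha}^p\le Cn^{1+\alpha}\varepsilon^{2-p}. \tag{4.5}$$

*The size of an interpolant.* Let $F\in L_p^2$ be an interpolant, so that $m_0\le F\le m_0+\varepsilon(1-x)$ on $T$. For $0<x\le1$ and $0\le\sigma\le1$, put

$$F^*(x,\sigma)=\max_{|y|\le Yx}\big(\sigma y-F(x,y)\big),\qquad X(x,\sigma)=x\psi(\sigma)-F^*(x,\sigma).$$

Then $0\le X\le\varepsilon(1-x)$. Since $F$ is convex, $F^*$ is concave in $x$. Thus $X$ is convex in $x$, and it must be nonincreasing in $x$.

Let $\nu_x$ be the second derivative of the convex function $F^*(x,\cdot)$ on $(0,1)$. It is the restriction to $(0,1)$ of the image of Lebesgue measure on $[-Yx,Yx]$ under $F_y(x,\cdot)$, and

$$\nu_x=x\mu-X_{\sigma\sigma}(x,\cdot).$$

Integrate by parts on each interval between consecutive multiples of $2^{-j}$. Using (4.2) and $0\le X\le\varepsilon$, we find

$$\int\operatorname{dist}(\sigma,2^{-j}\mathbb Z)\,d\nu_{x_j}\le Cx_j2^{-j}q^j+2^{j+1}\varepsilon\le C2^j\varepsilon. \tag{4.6}$$

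Put $k=\lceil\log_2n\rceil$ and $\lambda=k/n$, so that $2^{-k}\le\lambda$. For integers $l$ with $n/2\le l\le n$, let

$$\eta_l=\int_0^1\big(X(x_{l-k},\sigma)-X(x_l,\sigma)\big)\,d\sigma.$$

These numbers are nonnegative, and their sum is at most $k\varepsilon$. Hence $\eta_l\le4\lambda\varepsilon$ for at least $n/4$ values of $l$.

Fix such an $l$, put $j=l-k$, and let $x\in[\lambda x_l/2,\lambda x_l]$. This interval lies in $[x_j,x_l]$, and $j\ge2$ when $n$ is large. The function $S(\sigma)=\sin^2(2^l\pi\sigma)$ vanishes with its derivative on $2^{-l}\mathbb Z$, and

$$S(\sigma)\le\pi2^l\operatorname{dist}(\sigma,2^{-j}\mathbb Z),\qquad|S''|\le C4^l.$$

By (4.6), (4.2), and the monotonicity of $X$,

$$\begin{aligned}\int S\,d\nu_x&=\int S\,d\nu_{x_j}+(x-x_j)\int S\,d\mu+\int_0^1S''(\sigma)\big(X(x_j,\sigma)-X(x,\sigma)\big)\,d\sigma\\&\le C\big(2^{l+j}\varepsilon+\lambda x_lq^l+4^l\eta_l\big)\le C\lambda4^l\varepsilon.\end{aligned}$$

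For almost every such $x$, the function $F_y(x,\cdot)$ is absolutely continuous. Recall that $m_0(x,\cdot)$ has slope $0$ on $[-Yx,0]$ and slope $1$ on $[(Y-1)x,Yx]$. Since $0\le F-m_0\le\varepsilon\le x/4$, the range of $F_y(x,\cdot)$ on $[-Yx,Yx]$ contains $[1/4,3/4]$. Integrating over $|y|\le Yx$, and using Hölder's inequality with $0\le S\le1$, we get

$$\frac14\le\int_{\{0<F_y<1\}}S(F_y)F_{yy}\,dy\le\Big(\int S\,d\nu_x\Big)^{1-1/p}\Big(\int F_{yy}^p\,dy\Big)^{1/p}.$$

The part of $T$ over $[\lambda x_l/2,\lambda x_l]$ therefore contributes to $\int F_{yy}^p$ at least

$$c\,\lambda x_l\,(\lambda4^l\varepsilon)^{1-p}=c\,\lambda^{2-p}\varepsilon^{2-p}.$$

These intervals are disjoint for different $l$. Thus

$$N_p(f,G)^p\ge c\,n\,(n/\log n)^{p-2}\varepsilon^{2-p}. \tag{4.7}$$

For $\alpha<p-2$, the ratio of the right side of (4.7) to that of (4.5) tends to infinity with $n$.

*Higher dimensions and finite sets.* For $d>2$, use $E\times[-1,1]^{d-2}$, with data independent of the new variables. By (2.1), the new maximal function is at most the old one evaluated at the first two coordinates. Hence (4.5) persists, and (4.7) persists by Fubini's theorem.

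Finally, restrict the data to increasing finite subsets whose union is dense. This does not increase $\kappa$. If the corresponding values of $N_p$ are bounded by a number $B$, a subsequence of nearly minimal interpolants converges weakly in $L_p^2$ and locally uniformly. Since the data are continuous, the limit interpolates all of them, and its Hessian has norm at most $B$. So (4.7), with a smaller constant, holds for a finite subset. ■

## 5. Lagrange Data

We now return to the setting of [11], in which only the values $f$ are given. Let $N_p(f)$ be the infimum of $\|D^2F\|_p$ over convex $F\in L_p^2$ with $F=f$ on $E$. Let $\mathcal G$ be the set of bounded $G$ for which $(f,G)$ are convex data. Write $\kappa_G$ for the function (1.2), with $\kappa_G=0$ when $G$ is constant.

**Theorem 5.1.** *Let $E$ be any nonempty subset of the closed unit ball. For $1<p<\infty$ and $\alpha>p-1$,*

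$$c\inf_{G\in\mathcal G}\|\kappa_G\|_p\le N_p(f)\le C\inf_{G\in\mathcal G}\|\kappa_G\|_{p,\alpha}. \tag{5.1}$$

*Suppose further that $E$ is finite, that $f$ is not the restriction of an affine function, and that $N_s(f)<\infty$ for some $s$ with $p<s<\infty$. Then*

$$\text{minimize }\|\kappa_G\|_s\quad\text{subject to}\quad f(a)+G(a)\cdot(b-a)\le f(b),\quad a,b\in E, \tag{5.2}$$

*is a convex program in $d\cdot\#E$ unknowns. If $G$ attains its infimum within a factor of 2, and $\Lambda=\max(L,\|\kappa_G\|_s)$, then the convex interpolant $F_\Lambda$ of Theorem 3.4 satisfies*

$$\|D^2F_\Lambda\|_p\le CN_s(f),$$

*with $C$ depending only on $d$, $p$, and $s$.*

**Proof.** A convex function on $\Omega$ has bounded subgradients on the closed unit ball. Hence $N_p(f)=\inf_{G\in\mathcal G}N_p(f,G)$, and (5.1) follows from (1.3).

By (2.1), $\kappa_G(x)$ is a nonnegative supremum of affine functions of $G$. So the objective in (5.2) is convex. Its infimum is positive, for otherwise (2.2) would make $f$ a limit of affine functions on the finite set $E$. By Proposition 2.2, the infimum is at most $CN_s(f)$. Together with (2.2), this gives $\Lambda\le CN_s(f)$.

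Now take $\alpha=p$ in (3.16). Since $(1+t)^p\log^p(e+t)\le C(1+t^s)$ for $t\ge0$, the right side of (3.16) is at most $C\Lambda^p$. ■

Thus, at the cost of an arbitrarily small loss in the exponent, the infinite dimensional problem reduces to the finite dimensional program (5.2) followed by the formula (3.14). The constants are independent of the number and position of the data points in the unit ball. We make no claim about the cost of solving (5.2) or of evaluating (3.14).
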